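\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\title{A short proof of the Lund--Potukuchi theorem on randomly punctured codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lund and Potukuchi proved that randomly puncturing a code of large distance gives list recovery beyond the Johnson bound, with output lists only $1+\alpha$ times as large as the input lists.
We prove their random puncturing theorem, with weaker hypotheses and a smaller failure probability, by averaging a single function in two ways.
We also obtain their formulation in terms of rate for every fixed admissible $\alpha$ and error fraction $\rho$, except $(\alpha,\rho)=(1,0)$.
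At that endpoint we show that the printed statement is false, and that it holds once its bound on the input list size is lowered by one percent.
\end{abstract}

\section{Introduction}

In list recovery, introduced by Guruswami and Indyk \cite{GI01}, one is given a few candidate symbols at each coordinate and asks how many codewords fit them.
Lund and Potukuchi \cite{LP20} showed that, for a code of large distance, a small random set of coordinates is enough to keep this number low.
This note gives a simpler proof.

Throughout, $\cC\subseteq[q]^n$ is a code with at least two codewords, and logarithms are natural.

\begin{definition}[List recoverability]
Let $0\le\rho<1$ and let $\ell$ be a positive integer.
The code $\cC$ is $(\rho,\ell,L)$-list recoverable if, whenever $A_1,\ldots,A_n\subseteq[q]$ have size at most $\ell$, at most $L$ codewords $c$ satisfy $c[i]\in A_i$ for at least $(1-\rho)n$ indices $i$.
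\end{definition}

For $S\subseteq[n]$, the \emph{puncturing} $\cC_S$ is the code of block length $|S|$ obtained by restricting every codeword to $S$.
Our main result strengthens \cite[Theorem 3.1]{LP20}, which is recalled in Section~\ref{sec:background}.

\begin{theorem}\label{thm:random}
Let $0<\alpha\le1$ and $0\le\rho<1-(1+\alpha)^{-1/2}$.
Let $\cC\subseteq[q]^n$ have distance at least $(1-\delta)n$, and let $\ell,m$ be positive integers with
\[
\delta\ell\le\frac{\alpha}{100},\qquad 100\sqrt{\ell/\alpha}\,\log|\cC|\le m\le n .
\]
If $S$ is a uniformly random $m$-subset of $[n]$, then $\cC_S$ is $(\rho,\ell,(1+\alpha)\ell)$-list recoverable with probability at least $1-e^{-m/50}$.
\end{theorem}

Lund and Potukuchi also state their result in terms of rate \cite[Theorem 1.2]{LP20}.
We say that $\cC$ \emph{can be punctured to rate $R$} with some property if there is a set $S$ such that distinct codewords stay distinct on $S$, the code $\cC_S$ has the property, and $\log|\cC|/(|S|\log q)\ge R$.
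As in \cite{LP20}, write
\[
\gamma=(1+\alpha)(1-\rho)^2-1,\qquad \sigma=\frac{1-\rho}{2-\rho}.
\]
For $\alpha$ and $\rho$ as above, $0<\gamma\le\alpha$ and $2/5<\sigma\le1/2$.

\begin{theorem}\label{thm:rate}
Let $0<\alpha\le1$, $0\le\rho<1-(1+\alpha)^{-1/2}$ and $\epsilon>q^{-1/2}$, and let $\ell\le\epsilon^{-2}\sigma^2\gamma$ be a positive integer. Put
\[
\kappa=(1+\alpha)^2\sigma^2\cdot\frac{q^{-1}+\epsilon^2}{2\epsilon^2}\cdot\frac{\ell}{\epsilon^{-2}\sigma^2\gamma}<1 .
\]
If $\cC\subseteq[q]^n$ has distance at least $n(1-q^{-1}-\epsilon^2)$, then it can be punctured to rate
\[
\frac{(1-\kappa)^3}{241}\cdot\frac{\epsilon}{\log q}
\]
so as to be $(\rho,\ell,(1+\alpha)\ell)$-list recoverable.
\end{theorem}

Each of the three factors of $\kappa$ is at most $1$, and the first equals $1$ only when $(\alpha,\rho)=(1,0)$.
For every other fixed pair $(\alpha,\rho)$, the rate is therefore $\Omega(\epsilon/\log q)$, as asserted in \cite{LP20}.
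The implied constant is absolute whenever one of the three factors is at most $0.99$.
In particular, it is absolute for all $(\alpha,\rho)$ when $\ell\le0.99\,\epsilon^{-2}\sigma^2\gamma$.

The dependence on $\kappa$ cannot be removed.
In Section~\ref{sec:upper} we give codes with $(\alpha,\rho)=(1,0)$ that satisfy all the hypotheses of \cite[Theorem 1.2]{LP20}, but for which the best possible rate is $O(\epsilon^2)=o(\epsilon/\log q)$.
This concerns only a constant in that statement, and does not affect \cite[Theorem 3.1]{LP20}.

\section{Background}\label{sec:background}

For a Reed-Solomon code of rate $R$, the Johnson bound handles input lists of size about $1/R$.
Guruswami and Rudra \cite{GR06} showed that some evaluation sets do no better.
Rudra and Wootters \cite{RW14} found that random puncturing overcomes the corresponding barrier for list decoding.
The following theorem does so for list recovery.

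\begin{theorem}[{\cite[Theorem 3.1]{LP20}}]\label{thm:LP}
Let $0<\alpha<1$ and $0\le\rho<1-(1+\alpha)^{-1/2}$.
Let $\cC\subseteq[q]^n$ have distance at least $n-n/q-d$, where the positive integers $d,\ell,m$ satisfy
\[
d\ge\frac nq,\qquad \frac4\gamma\le\ell\le\frac{\sigma\gamma n}{800d},\qquad \frac{1280}{\sigma}\sqrt{\ell/\gamma}\,\log|\cC|\le m<n .
\]
Then a uniformly random $m$-subset $S$ makes $\cC_S$ $(\rho,\ell,(1+\alpha)\ell)$-list recoverable with probability at least $1-e^{-\sigma m/64}$.
\end{theorem}

This is a special case of Theorem~\ref{thm:random}, with $\delta=2d/n$.
Indeed, since $\gamma\le\alpha$ and $\sigma\le1/2$, its hypotheses give $\delta\ell\le\alpha/800$ and $m\ge2560\sqrt{\ell/\alpha}\log|\cC|$, and we have $\sigma/64<1/50$.

The derivation of the rate statement in \cite{LP20} applies Theorem~\ref{thm:LP} to a code with $d\approx\epsilon^2n$.
This reaches only $\ell\le\epsilon^{-2}\sigma\gamma/800$, where $\kappa<1/300$.
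So Theorem~\ref{thm:rate} has an absolute constant throughout the range covered by the original argument.

Later work has gone in other directions.
Putterman and Pyne \cite{PP23} extended the zero-error case to coordinates chosen by an expander walk.
Guo, Li, Shangguan, Tamo and Wootters \cite{GLSTW24} obtained Reed-Solomon codes of rate $\Omega(\ell^{-1/2})$ with output lists of size $O(\ell)$, for fixed $\rho$ and exponentially large fields.
Ferber, Kwan and Sauermann \cite{FKS20} gave a short counting argument for list decoding, which Goldberg, Shangguan and Tamo \cite{GST21} adapted to list recovery at rates below $1/\ell$.
Hair and Sahai \cite{HS26} treated much larger input lists for random linear codes of fixed dimension over large prime fields.
None of these results contains Theorem~\ref{thm:LP}, and the simplest earlier proof of it that we know is the original one.

\subsection{A comparison of the two proofs}

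The proof in \cite{LP20} builds a small witness for each bad puncturing.
It selects the coordinates at which many of the offending codewords lie in the input list, chooses a matching of agreeing codewords at each of them, and samples codewords at random.
An auxiliary random variable then produces one sample that is both small and rich in agreements.
A hypergeometric tail bound and a union bound over small sets finish the proof.

We keep their central idea, which is to sample at the scale of the birthday paradox and count the coordinates where the sample has an agreement.
The simplification is that the sample does not have to be small.
We prove one inequality for sets of codewords of \emph{all} sizes, and take its expectation term by term.
Since each coordinate contributes a linear term, no coordinates have to be selected.
A direct computation of the probability of an agreement replaces the matchings, and no tail bound is quoted.
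The proof also loses only a factor that can be taken close to $1$, which is what gives the range of $\ell$ in Theorem~\ref{thm:rate}.

The ingredients have precedents.
The auxiliary variable of \cite{LP20} already penalizes the size of the sample.
A weighted union bound followed by averaging is the pattern of PAC-Bayesian bounds \cite{McA99}.
Averaging an inequality over a random subset is familiar from the proof of the crossing lemma by Chazelle, Sharir and Welzl (see \cite{AZ}).
The moment estimate (\ref{eq:moment}) is standard; compare \cite{Chv79}.
Summing the excess over all coordinates, as in (\ref{eq:excess}), is also done in \cite[Lemma 2.1]{HS26}.
Everything that we use is proved below.

\section{Proof of Theorems \ref{thm:random} and \ref{thm:rate}}

Both theorems come from choosing parameters in Theorem~\ref{thm:main}, which we prove first.

\subsection{A sketch of the proof}

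Take $\rho=0$ and ignore constants.
For $K\subseteq\cC$, let $T(K)$ be the set of coordinates at which two distinct words of $K$ agree.
A typical $S$ satisfies
\[
|T(K)\cap S|\lesssim\delta m|K|^2+|K|\log|\cC|\qquad\text{for every }K\subseteq\cC .
\]
The first term bounds the mean, and the second pays for the choice of $K$.
Suppose that $2\ell$ codewords fit lists of size $\ell$ on $S$, and put each of them in $K$ with probability $\ell^{-1/2}$.
By the birthday paradox, each coordinate of $S$ lies in $T(K)$ with constant probability.
Taking expectations gives $m\lesssim\delta\ell m+\sqrt\ell\log|\cC|$, which the hypotheses of Theorem~\ref{thm:random} rule out.

\subsection{The proof}

For Theorem~\ref{thm:random}, the reader may set $\lambda=1$ throughout.

\begin{theorem}\label{thm:main}
Let $\cC\subseteq[q]^n$ have distance at least $(1-\delta)n$.
Let $\ell<L$ and $m\le n$ be positive integers, and let $0\le\rho<1$ and $0<\lambda\le1$.
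Put $a=L-\ell$, $b=(1-\rho)L-\ell$ and
\[
t=\frac{\lambda^2m}{a}\left(\frac{b}{(1+\lambda)^2}-\delta\binom L2\right)-\frac{L}{\sqrt a}\log|\cC| .
\]
If $S$ is a uniformly random $m$-subset of $[n]$, then $\cC_S$ is $(\rho,\ell,L-1)$-list recoverable with probability at least $1-e^{-t}$.
\end{theorem}

\begin{proof}
We may assume $t>0$.
With $T(K)$ as above, the distance of $\cC$ gives $|T(K)|\le\delta n\binom{|K|}2$.
For $K\subseteq\cC$, define
\[
\Phi(S,K)=\frac{\lambda}{1+\lambda}|T(K)\cap S|-\lambda\delta m\binom{|K|}{2}-|K|\log|\cC| .
\]

\emph{Averaging over $S$.}
Fix $K$ and write $T=T(K)$.
A given set $I\subseteq[n]$ lies in $S$ with probability at most $(m/n)^{|I|}$, so
\begin{equation}\label{eq:moment}
\E\,(1+\lambda)^{|T\cap S|}=\sum_{I\subseteq T}\lambda^{|I|}\,\P(I\subseteq S)\le\Big(1+\frac{\lambda m}{n}\Big)^{|T|}\le e^{\lambda\delta m\binom{|K|}{2}} .
\end{equation}
Since $e^{\lambda/(1+\lambda)}\le1+\lambda$, this gives $\E\,e^{\Phi(S,K)}\le|\cC|^{-|K|}$.
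Sets with $|K|\le1$ have $\Phi\le0$, so by Markov's inequality
\[
\P\big(\Phi(S,K)\ge t\text{ for some }K\big)\le e^{-t}\sum_{k\ge2}\binom{|\cC|}{k}|\cC|^{-k}\le e^{-t}\sum_{k\ge2}\frac1{k!}<e^{-t}.
\]

\emph{Averaging over $K$.}
Fix $S$ such that $\cC_S$ is not $(\rho,\ell,L-1)$-list recoverable.
It remains to show that $\Phi(S,K)\ge t$ for some $K$.
There are lists $A_i$ of size at most $\ell$, and a set $\cD$ of $L$ codewords that each fit the lists on at least $(1-\rho)m$ coordinates of $S$.
For $i\in S$, let $\cD_i=\{c\in\cD:c[i]\in A_i\}$ and $y_i=\max(|\cD_i|-\ell,0)$. Then
\begin{equation}\label{eq:excess}
y_i\le a\qquad\text{and}\qquad\sum_{i\in S}y_i\ge bm .
\end{equation}

Put each word of $\cD$ in $K$ independently with probability $p=\sqrt{\lambda/a}\le1$.
The symbol at coordinate $i$ splits $\cD_i$ into at most $\ell$ nonempty classes.
By Bernoulli's inequality $1+rx\le(1+x)^r$, a class of size $s$ contains at most one word of $K$ with probability
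\[
(1-p)^{s-1}\big(1+(s-1)p\big)\le(1-p^2)^{s-1}.
\]
The classes are disjoint, and their exponents $s-1$ sum to at least $y_i$.
Using Bernoulli's inequality again, and then $p^2y_i\le\lambda$, we get
\[
\P\big(i\in T(K)\big)\ge1-(1-p^2)^{y_i}\ge1-\frac1{1+p^2y_i}\ge\frac{p^2y_i}{1+\lambda}.
\]
Sum this over $i\in S$. As $\E\binom{|K|}2=p^2\binom L2$ and $\E|K|=pL\le L/\sqrt a$,
\[
\E\,\Phi(S,K)\ge\frac{\lambda p^2bm}{(1+\lambda)^2}-\lambda\delta mp^2\binom L2-\frac{L}{\sqrt a}\log|\cC|=t .\qedhere
\]
\end{proof}

In both applications we take $L=\lfloor(1+\alpha)\ell\rfloor+1$, so that $(1+\alpha)\ell<L\le2\ell+1\le3\ell$.
The hypothesis on $\rho$ gives $(1-\rho)^2>\ell/L$. Hence
\begin{equation}\label{eq:parameters}
a>\alpha\ell,\qquad\frac{L}{\sqrt a}\le3\sqrt{\ell/\alpha},\qquad b>\sqrt{L\ell}-\ell=\frac{a}{1+\sqrt{L/\ell}}>\frac a3 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:random}]
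Take $\lambda=1$.
We have $\delta\binom L2\le3\delta\ell^2\le3a/100$, so (\ref{eq:parameters}) gives
$t\ge\left(\frac1{12}-\frac3{100}-\frac3{100}\right)m>m/50$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $\delta=q^{-1}+\epsilon^2$, so that $\kappa=(1+\alpha)^2\delta\ell/(2\gamma)$. Let
\[
\theta=1-\kappa,\qquad m=\left\lceil240\,\theta^{-3}\epsilon^{-1}\log|\cC|\right\rceil .
\]
From $1\le\ell/\alpha\le\epsilon^{-2}/4$ we get $\epsilon\le1/2$ and $\delta\le1/2$.
In particular $m\le241\,\theta^{-3}\epsilon^{-1}\log|\cC|$, so it suffices to find a suitable $S$ with $|S|\le m$.
Since $b/L>1-\rho-(1+\alpha)^{-1}\ge\gamma/(1+\alpha)$, we have
\begin{equation}\label{eq:slack}
\delta\binom L2\le\frac{\delta L(1+\alpha)\ell}{2}=\frac{\kappa\gamma L}{1+\alpha}\le\kappa b .
\end{equation}

Suppose $m\le n$, and take $\lambda=\theta/4$ in Theorem~\ref{thm:main}.
Then $(1+\lambda)^{-2}-\kappa\ge1-2\lambda-\kappa=\theta/2$, so (\ref{eq:parameters}) and (\ref{eq:slack}) give
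\[
t\ge\frac{\theta^3m}{96}-\frac{3\log|\cC|}{2\epsilon}\ge\frac{\log|\cC|}{\epsilon}\ge\log4 .
\]
Thus list recovery fails with probability at most $1/4$.
Some two codewords coincide on $S$ with probability at most $\binom{|\cC|}{2}2^{-m}<1/2$, so a suitable $S$ exists.

If $m>n$, take $S=[n]$.
Were $\cC$ not list recoverable, we could define $\cD$ and $y_i$ as before, and at least $y_i$ pairs of words of $\cD$ would agree at coordinate $i$.
Summing over $i$ would give $bn\le\delta n\binom L2\le\kappa bn$, a contradiction.
\end{proof}

\section{Upper bound}\label{sec:upper}

We now show that the factor $(1-\kappa)^3$ in Theorem~\ref{thm:rate} cannot be replaced by a constant.
Take $\alpha=1$ and $\rho=0$, so that $\sigma^2\gamma=1/4$.

\begin{theorem}\label{thm:upper}
Let $\ell$ be an even positive integer, $q=4\ell+1$ and $\epsilon=(4\ell)^{-1/2}$.
For infinitely many $n$, there is a code $\cC\subseteq[q]^n$ of distance at least $n(1-q^{-1}-\epsilon^2)$ that cannot be punctured to any rate above $16\epsilon^2$ so as to be $(0,\ell,2\ell)$-list recoverable.
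\end{theorem}

\begin{proof}
Let $M=\ell/2$, and let $X$ be the disjoint union of sets $X_1,\ldots,X_M$ of size $2\ell+1$.
Let $F_j$ consist of all maps $f:X\to[q]$ that are injective on $X_j$ and, on every other $X_k$, take one value three times and $\ell-1$ further values twice each.
The sets $F_j$ are disjoint and have equal size.
Use their union as the set of coordinates, and give each $x\in X$ the codeword $(f(x))_f$.
Repeating all coordinates equally often makes $n$ as large as we like.

By symmetry, codewords from different sets $X_j$ agree on a fraction $1/q$ of the coordinates.
Two codewords from the same set agree on a fraction
\[
\Big(1-\frac1M\Big)\frac{\ell+2}{\binom{2\ell+1}{2}}=\frac{\ell^2-4}{\ell^2(2\ell+1)}<\frac2q<q^{-1}+\epsilon^2 .
\]
So the code has the required distance.

Let $S$ be a set of coordinates on which the codewords stay distinct.
If $|S|<M$, then $S$ contains no coordinate from some $F_j$.
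The $2\ell+1$ codewords of $X_j$ then take only $\ell$ values at each coordinate of $S$, so $\cC_S$ is not $(0,\ell,2\ell)$-list recoverable.
If $|S|\ge M$, then the rate is at most $2/M=16\epsilon^2$, because $|\cC|\le q^2$.
\end{proof}

Here $\epsilon>q^{-1/2}$ and $\ell=\epsilon^{-2}\sigma^2\gamma$.
The remaining hypotheses of \cite[Theorem 1.2]{LP20} ask that $n$ and $q$ be large and that $\epsilon$ be small, and they hold as $\ell\to\infty$.
Since $\epsilon\log q\to0$, the rate $\Omega(\epsilon/\log q)$ is not attainable for these codes.

\section{Open problems}

The factor $\sqrt\ell$ in Theorem~\ref{thm:random} comes from the birthday paradox, here as in \cite{LP20}.
We do not know whether it is necessary for arbitrary codes when $\alpha$ is fixed and $\delta\ell$ is a small constant.

Theorem~\ref{thm:upper} shows that the rate guarantee must deteriorate as $\kappa\to1$.
It would be interesting to find the correct dependence on $1-\kappa$.

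\end{document}
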